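\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathcal Q}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ \ }
\newcommand{\pf}{\par\smallskip\noindent Proof\ \ }
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}
\begin{center}
{\bf\Large The Smallest Universal Testing Set for Robust Stability\\[3pt]
of Multivariable Interval Control Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.5cm

\begin{quote}
{\bf Abstract:} For a real $n\times m$ interval polynomial matrix multiplied by
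a fixed real $m\times n$ polynomial matrix, $n\le m$, we construct a union of
Kharitonov faces whose Hurwitz stability implies that of the whole family.
Degree dropping is allowed. For $n\ge2$, every testing set that, in normalized
coordinates, works for all intervals and all fixed matrices contains this one.
For the feedback model $BA+DC$, the number of problems with at most $n$
parameters falls from the $4^{2n^2}(2n)!/n!$ of Wang, Wang and Yu to
$n^{3n}e^{O(n)}$.
\end{quote}

\section{Introduction}

A testing set for an uncertain system is a part of the family whose stability
forces the stability of every member. For an interval polynomial, Kharitonov
\cite{khar} found a testing set of four vertices. For a polytope of polynomials
of constant degree the edges suffice \cite{bart}. For a scalar interval plant
under a fixed controller, the Box Theorem of Chapellat and Bhattacharyya
\cite{chap} needs only 32 segments.

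In the multivariable case the characteristic polynomial is a determinant, and
the testing sets have more parameters. Kokame and Mori \cite{koka} obtained an
$n$-parameter test for $n\times n$ interval polynomial matrices; polytopic
entries are treated in \cite{poly,edge}. Kamal and Dahleh \cite{kama} studied
$B(s)A(s)+D(s)C(s)$, with $B,D$ interval and $A,C$ fixed, and reduced it to
$4^{2n^2}(n!)^2$ problems with $2n$ parameters. Wang, Wang and Yu \cite{wwy}
reduced it to $4^{2n^2}(2n)!/n!$ problems with $n$ parameters; see also
\cite{wwyl}. This is the best earlier criterion known to us. In these tests the
Kharitonov vertex or edge of each entry is chosen independently, which accounts
for the factor $4^{2n^2}$.

This paper determines which choices are needed. We attach a phase to each row
and each column, and let the difference of two phases select the vertex or edge
of an entry. The resulting set $T$ is a testing set, with no assumption on
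degrees (Theorem 1). For $n\ge2$, each point of $T$ is the only unstable member
of some interval family under a static controller (Theorem 2). Hence $T$ is the
smallest testing set that does not depend on the data. We count its faces
exactly and, for $BA+DC$ with $n\ge2$, find up to a factor $e^{O(n)}$ how many
faces of any prescribed dimension such a test requires (Theorem 3).

Several earlier ideas enter. Selecting vertices by row and column signs is due
to Rohn \cite{rohn} for real interval matrices, and Lemma 3 below is a complex
counterpart of his convex hull theorem. Kreinovich \cite{krei} showed that Rohn's
list cannot be shortened, and \cite{alam} gives a related reduction for matrix
inequalities. Phase conditions on partial derivatives underlie the principal
points of Polyak and Kogan \cite{pk}. Ackermann \cite{acke} showed that a
multilinear family can have an isolated unstable point, and Cobb and DeMarco
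\cite{cobb} studied the face dimension needed for matrix polytopes. Degree
dropping in scalar families is treated in \cite{side,will}. The proofs below do
not depend on these results.

\section{Preliminaries}

We write $j=\sqrt{-1}$, index rows by $i$ and columns by $k$, and denote the
standard unit vectors by $e_i$. Norms of vectors are Euclidean. Let
$Q=\{\zeta\in\C:|\re\zeta|\le1,\ |\im\zeta|\le1\}$.

\head{Definition 2.1} Consider an interval polynomial $\sum_l x_ls^l$ with
$x_l\in[c_l-r_l,c_l+r_l]$, $r_l\ge0$. Its Kharitonov square consists of the
polynomials
\begin{equation}\label{square}
x_\zeta(s)=\sum_l c_ls^l+(\re\zeta)(r_0-r_2s^2+r_4s^4-\cdots)
+(\im\zeta)(r_1s-r_3s^3+\cdots),\qquad \zeta\in Q .
\end{equation}
The corners of $Q$ give the four Kharitonov vertices, and the sides of $Q$ give
the four Kharitonov edges.

\head{Definition 2.2} A real polynomial is called stable if it does not vanish
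anywhere in $\re s\ge0$.

\medskip
Fix $1\le n\le m$. Let $\X$ be an $n\times m$ matrix of independent interval
polynomials of arbitrary degrees, and let $G(s)$ be a fixed real $m\times n$
polynomial matrix. The set $\Q=Q^{n\times m}$ is a real cube of dimension $2nm$.
For $\xi\in\Q$, let $X_\xi\in\X$ be defined entrywise by (\ref{square}). Put
\[
p_X(s)=\det\bigl(X(s)G(s)\bigr),\qquad p_\xi=p_{X_\xi}.
\]
By the Cauchy--Binet formula, $p_\xi$ is real-affine in each row of $\xi$ and in
each column of $\xi$.

A \emph{rectangular family} is a complex matrix function on $\Q$ of the form
\begin{equation}\label{rect}
Z(\xi)_{ik}=z^0_{ik}+a_{ik}\re\xi_{ik}+j\,a'_{ik}\im\xi_{ik},
\qquad a_{ik},a'_{ik}\ge0 .
\end{equation}
For $\omega\ge0$, separating even and odd powers shows that
$\xi\mapsto X_\xi(j\omega)$ is a rectangular family and that
\begin{equation}\label{value}
\{X(j\omega):X\in\X\}=\{X_\xi(j\omega):\xi\in\Q\}.
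\end{equation}

\head{Definition 2.3} A set $S\subseteq\Q$ is a \emph{universal testing set} if,
for every $\X$ and $G$ of the given sizes, stability of $p_\xi$ for all
$\xi\in S$ implies stability of $p_X$ for all $X\in\X$.

\medskip
For $\theta\in\R$, let $\lambda_\theta(z)=\re(e^{-j\pi\theta/2}z)$, and let
$K(\theta)$ be the set on which $\lambda_\theta$ attains its maximum over $Q$.
If $l$ is an integer, $K(l)$ is a side of $Q$. For $l<\theta<l+1$, $K(\theta)$
is the common corner of $K(l)$ and $K(l+1)$. Also $K(\theta+2)=-K(\theta)$.

\head{Definition 2.4} Call $(\alpha,\beta)\in\R^n\times\R^m$ \emph{admissible}
if the matrix $(\alpha_i-\beta_k)$ has at most one integer in each row and in
each column. Set
\[
F(\alpha,\beta)=\{\xi\in\Q:\ \xi_{ik}\in K(\alpha_i-\beta_k)\mbox{ for all }i,k\},
\qquad
T=\bigcup_{(\alpha,\beta)\ {\rm admissible}}F(\alpha,\beta).
\]
The faces of $\Q$ in this union are the \emph{admissible faces}. Row $i$ and
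column $k$ form a \emph{pair} if $\alpha_i-\beta_k\in\Z$.

\medskip
The dimension of an admissible face is its number of pairs, which is at most
$n$. The face does not change if we slightly move an unpaired phase, or the two
phases of a pair together. So the $\beta_k$ may always be taken to have distinct
fractional parts.

\head{Lemma 1} 1) $T$ is compact and connected.
2) $T$ is invariant under a change of sign of any row.
3) Given positions in distinct rows and columns, and a side of $Q$ for each,
some admissible face has these sides at these positions and corners elsewhere.

\pf 1) $T$ is a finite union of faces. Call $(\alpha,\beta)$ generic if it has
no pair. By perturbing the phases, every admissible face contains the point
$F(\alpha,\beta)$ for some generic $(\alpha,\beta)$. Two generic choices can be
joined by a path that crosses the hyperplanes $\alpha_i-\beta_k\in\Z$ finitely
often and one at a time. At each crossing, the face is an admissible segment
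containing the points before and after it.

2) Replace $\alpha_i$ by $\alpha_i+2$.

3) Take $\beta_k$ with distinct fractional parts. Put $\alpha_i=\beta_k+l$ if
the side $K(l)$ is prescribed at $(i,k)$. Give the remaining $\alpha_i$
fractional parts different from those of all $\beta_k$.\eop

\section{Main Results}

The feedback model $BA+DC$ with $n\times n$ blocks is the case
\begin{equation}\label{model}
m=2n,\qquad X=(B\ \ D),\qquad G=\begin{pmatrix}A\\ C\end{pmatrix}.
\end{equation}
In the present notation, the main theorem of \cite{wwy} reads as follows. Its
proof uses the Box Theorem for families without degree dropping, and
\cite{wwyl} explicitly assumes a nonsingular leading coefficient.

\head{Proposition 1 \cite{wwy}} In the model (\ref{model}), suppose that
$\deg p_X$ is constant on $\X$. Let $T_0$ be the union of all faces of $\Q$ with
sides at $n$ positions in distinct rows and columns and corners elsewhere. Then
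all $p_X$ are stable if and only if $p_\xi$ is stable for all $\xi\in T_0$.

\medskip
Clearly $T\subseteq T_0$. We will show that $T_0$ can be replaced by $T$ and
that the degree assumption can be removed. We need three lemmas on a rectangular
family $Z$. For $v\in\C^m$, let
\[
P_i(v)=\{(Z(\xi)v)_i:\xi\in\Q\}.
\]
This is a convex polygon in $\C$, possibly degenerate, and only row $i$ of $\xi$
affects it. Its boundary is taken in $\C$.

\head{Lemma 2} Suppose that $b_i$ lies on the boundary of $P_i(v)$ for every
$i$. Then there are $\alpha$, $\beta$ and $\xi\in F(\alpha,\beta)$ with
$Z(\xi)v=b$ such that

1) the $\beta_k$ have distinct fractional parts;

2) if $\alpha_i-\beta_k\in\Z$, then $\xi_{ik}$ is not an end of the side
$K(\alpha_i-\beta_k)$, and $Z_{ik}v_k$ is not constant along that side.

\pf Write $v_k=|v_k|e^{j\pi\beta^0_k/2}$, with $\beta_k^0$ arbitrary if $v_k=0$.
Since $\lambda_\theta(Z_{ik}v_k)=|v_k|\lambda_{\theta-\beta_k^0}(Z_{ik})$,
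formula (\ref{rect}) shows that
\begin{equation}\label{support}
\mbox{if row $i$ of $\xi$ lies in $\prod_kK(\theta-\beta_k^0)$, then
$(Z(\xi)v)_i$ maximizes $\lambda_\theta$ on $P_i(v)$.}
\end{equation}
Choose $\alpha_i^0$ so that $b_i$ maximizes $\lambda_{\alpha_i^0}$ on $P_i(v)$.
The set $S_i$ of all maximizers is a segment or a point. Choose $0<\eta<1/4$ so
that every nonintegral $\alpha_i^0-\beta_k^0$ is at distance at least $3\eta$
from $\Z$. Choose $\beta$ satisfying 1) with $|\beta_k-\beta^0_k|<\eta$.

As $\theta$ runs through $[\alpha_i^0-2\eta,\alpha_i^0+2\eta]$, the sets
$\prod_kK(\theta-\beta_k)$ are the vertices and segments of a polygonal path in
$Q^m$. By the choice of $\eta$, the path lies in
$\prod_kK(\alpha_i^0-\beta^0_k)$, and its ends are
$\prod_kK(\alpha_i^0\pm2\eta-\beta_k^0)$. By (\ref{support}), its image in
$P_i(v)$ lies in $S_i$, and the images of its ends maximize
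$\lambda_{\alpha_i^0\pm2\eta}$. These two functionals are strictly monotone in
opposite directions along $S_i$. So the image contains both ends of $S_i$ and,
being connected, equals $S_i$.

Take as row $i$ of $\xi$ a point of the path that is mapped to $b_i$, choosing a
vertex if possible. A vertex belongs to a value $\theta=\alpha_i$ for which no
$\alpha_i-\beta_k$ is an integer. If no vertex is mapped to $b_i$, the point lies
inside a segment on which the map is not constant, and we let $\alpha_i$ be the
value of $\theta$ for that segment.\eop

\head{Lemma 3} Let $G\in\C^{m\times n}$, and suppose that $Z(\xi)G$ is
nonsingular for all $\xi\in\Q$. Given $b\in\C^n$ and $h\in\C^m$, let $y(\xi)$ be
the solution of $Z(\xi)(Gy+h)=b$. Then $\conv y(\Q)=\conv y(T)$.

\pf If a point of $y(\Q)$ lay outside the compact convex set $\conv y(T)$, some
ball would contain $y(T)$ but not that point. So it suffices to prove that, for
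any $y_0\in\C^n$, a point $y$ of $y(\Q)$ farthest from $y_0$ belongs to $y(T)$.
Let $y=y(\xi)$ be such a point and put $v=Gy+h$.

Suppose that $b_i$ is interior to $P_i(v)$. For small real $\tau$, put
$y'=y+\tau(Z(\xi)G)^{-1}e_i$ and $v'=Gy'+h$. The equation $Z(\xi)v'=b$ holds in
every row except the $i$-th. Moreover $b_i\in P_i(v')$, because the convex set
$P_i(v')$ varies continuously with $v'$. Changing row $i$ of $\xi$ therefore
gives $y'\in y(\Q)$. This holds for both signs of $\tau$, which is impossible at
a farthest point.

Thus Lemma 2 applies. Replace $\xi$ by the point it supplies; we still have
$y(\xi)=y$. By 1), each row of $(\alpha_i-\beta_k)$ has at most one integer.
Suppose that column $k$ has integers in two rows $i,i'$. By 2), $v_k\ne0$, and
within the family we may add to column $k$ of $Z(\xi)$ any small vector $w$ of a
real two-dimensional space $L$, spanned by nonzero multiples of $e_i$ and
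$e_{i'}$. Let $M=Z(\xi)G$, and let $g^T$ be row $k$ of $G$. The new solution $y'$
satisfies $(M+wg^T)(y'-y)=-v_kw$, so
\[
y'-y=\frac{-v_kM^{-1}w}{1+g^TM^{-1}w}.
\]
The real-linear map $w\mapsto-v_k(y-y_0)^*M^{-1}w$ from $L$ to $\C$ either has a
nonzero kernel or is onto. In both cases it takes a real nonnegative value at
arbitrarily small $w\ne0$. For such $w$ we have $y'\neq y$ and
$\re\,(y-y_0)^*(y'-y)\ge0$. Then $\|y'-y_0\|>\|y-y_0\|$, a contradiction. Hence
$(\alpha,\beta)$ is admissible and $\xi\in T$.\eop

\head{Lemma 4} Let a rectangular family $Z_\tau$ and a matrix $G_\tau$ depend
continuously on $\tau$ in a real interval. Suppose that $Z_\tau(\xi)G_\tau$ is
nonsingular on $T$ for every $\tau$, and on $\Q$ for one $\tau$. Then it is
nonsingular on $\Q$ for every $\tau$.

\pf The set of $\tau$ for which nonsingularity holds on $\Q$ is nonempty and, by
compactness, open. For $\tau$ in this set, Lemma 3 gives
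\[
\max_{\xi\in\Q}\|(Z_\tau(\xi)G_\tau)^{-1}e_i\|
=\max_{\xi\in T}\|(Z_\tau(\xi)G_\tau)^{-1}e_i\|,\qquad i=1,\dots,n.
\]
The right side is locally bounded on the whole interval. A limit of matrices
with bounded inverses is nonsingular, so the set is also closed.\eop

\head{Theorem 1} Let $1\le n\le m$. For any $\X$ and $G(s)$ as in Section 2,
$p_X$ is stable for all $X\in\X$ if and only if $p_\xi$ is stable for all
$\xi\in T$. The degree of $p_X$ need not be constant.

\pf Necessity is clear. Suppose that $p_\xi$ is stable on $T$.

\emph{Step 1: signs.} Since $T$ is connected, $p_\xi(0)$ has constant sign on
$T$. After changing the sign of a column of $G$ if necessary, it is positive. By
stability, all coefficients of $p_\xi$ are then nonnegative for $\xi\in T$. Since
$p_\xi$ is affine in each row,
\begin{equation}\label{avg}
p_{\rho\xi}=\sum_{\sigma\in\{\pm1\}^n}\ \prod_{i=1}^n\frac{1+\sigma_i\rho}{2}\
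p_{\diag(\sigma)\xi},\qquad 0\le\rho\le1 .
\end{equation}
If $\xi\in T$, all points $\diag(\sigma)\xi$ lie in $T$ by Lemma 1. In particular
$p_{\rho\xi}(0)>0$.

\emph{Step 2: the imaginary axis.} Apply Lemma 4 to $X_{\rho\xi}(0)$ and $G(0)$
with parameter $\rho\in[0,1]$. At $\rho=0$ the family is a single nonsingular
matrix. We obtain $p_\xi(0)\ne0$ on $\Q$. Now apply Lemma 4 to $X_\xi(j\omega)$
and $G(j\omega)$ with parameter $\omega\in[0,\infty)$. By (\ref{value}) and
conjugation, no $p_X$ vanishes on the imaginary axis.

\emph{Step 3: the leading coefficient.} Let $q=\max_{\Q}\deg p_\xi$, and let
$\ell(\xi)$ be the coefficient of $s^q$ in $p_\xi$. It is a nonzero polynomial in
the variables $\re\xi_{ik}$, $\im\xi_{ik}$, and each of its monomials has at most
one variable from each row and each column. Take a monomial of highest degree.
By Lemma 1, there is an admissible face on which exactly its variables are free.
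Restriction to this face leaves its coefficient unchanged. Hence
$\ell(\xi^1)>0$ for some $\xi^1\in T$. Formula (\ref{avg}) now gives
\begin{equation}\label{lead}
\ell(0)>0,\qquad \ell(\rho\xi)\ge(1-\rho)^n\ell(0)\quad(\xi\in T,\ 0\le\rho\le1).
\end{equation}

We claim that $\ell>0$ on $\rho\Q$ for every $0\le\rho<1$. Otherwise let
$\rho_0\in(0,1)$ be the least $\rho$ for which $\ell$ has a zero in $\rho\Q$. Fix
$\rho<\rho_0$, and let $t$ be $\re\xi_{ik}$ or $\im\xi_{ik}$. Then
\[
\frac{\partial_tp_\xi(s)}{p_\xi(s)}=\psi(s)\,e_k^TG(s)\,(X_\xi(s)G(s))^{-1}e_i ,
\]
where $\psi$ is the polynomial multiplying $t$ in (\ref{square}). Apply Lemma 3
to $X_{\rho\xi}(j\omega)$. It shows that, at $s=j\omega$, the modulus of this
expression has the same maximum on $\rho\Q$ as on $\rho T$. As $\omega\to\infty$,
the expression tends to $\partial_t\ell/\ell$ uniformly on $\rho\Q$. By
(\ref{lead}),
\[
\max_{\rho\Q}|\partial_t\log\ell|=\max_{\rho T}|\partial_t\log\ell|
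\le\frac{\max_\Q|\partial_t\ell|}{(1-\rho_0)^n\ell(0)} .
\]
The bound does not depend on $\rho$. So $\log\ell$ is bounded on the interior of
$\rho_0\Q$, and $\ell$ cannot vanish on its boundary. This proves the claim.

\emph{Step 4: the right half plane.} Let $\X_\rho$ be obtained by shrinking every
interval of $\X$ about its center by the factor $\rho<1$. For $X\in\X_\rho$ and
$\omega\ge0$, (\ref{value}) gives $\xi(\omega)\in\rho\Q$ with
$p_X(j\omega)=p_{\xi(\omega)}(j\omega)$. Thus
\[
p_X(j\omega)/(j\omega)^q=\ell(\xi(\omega))+O(1/\omega)\qquad(\omega\to\infty),
\]
and Step 3 shows that $\deg p_X=q$. On the convex set $\bigcup_{\rho<1}\X_\rho$
the degree is therefore constant and there are no imaginary zeros, so the number
of zeros in $\re s>0$ is constant. This number is zero, since $p_{\rho\xi^1}$
tends to the stable polynomial $p_{\xi^1}$ of degree $q$ as $\rho\to1$.

Consequently every $p_X$, $X\in\X$, is a limit of stable polynomials. By Step 2
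it is not identically zero, so by Hurwitz's theorem it has no zero in $\re s>0$.
By Step 2 again it is stable.\eop

\head{Remark 1} For $n=1$, $T$ consists of the $m4^m$ segments of the Box
Theorem. For $m=n$ and $G=I$, Theorem 1 applies to the interval polynomial
matrices of \cite{koka,poly}.

\medskip
We next show that, for $n\ge2$, no point can be removed from $T$.

\head{Theorem 2} Let $2\le n\le m$ and $\xi^*\in T$. There are an interval family
$\X$ of degree five and a constant real matrix $G$, whose last $n$ rows form the
identity, such that

1) only the coefficients of $1$ and $s$ are uncertain, and $\xi\mapsto X_\xi$ is
a bijection from $\Q$ onto $\X$;

2) every $p_\xi$ has degree $5n$, and $p_\xi$ is stable if and only if
$\xi\ne\xi^*$.

\noindent Consequently, $S\subseteq\Q$ is a universal testing set if and only if
$S\supseteq T$.

\pf We construct a system with a simple zero at $s=j$ whose real part has a
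strict maximum at $\xi^*$. Let $\xi^*\in F=F(\alpha,\beta)$, where
$(\alpha,\beta)$ is admissible and the $\beta_k$ have distinct fractional parts.
Put $u_i=e^{-j\pi\alpha_i/2}$ and $v_k=e^{j\pi\beta_k/2}$. Then
\begin{equation}\label{expose}
F\mbox{ is the set of maximizers of }\re(u^T\xi v)\mbox{ on }\Q .
\end{equation}
Choose an injection $\sigma$ from rows to columns such that every pair has the
form $(i,\sigma(i))$.

\emph{Step 1: the controller.} Any two of the numbers $v_k$ are independent over
$\R$. Since $n\ge2$, the plane in $\R^m$ spanned by $\re v$ and $\im v$ meets
trivially the two $(m-n)$-dimensional subspaces
\[
\{x:x_{\sigma(i)}=0\mbox{ for all }i\},\qquad\{x:x_k=0\mbox{ for }k>m-n\}.
\]
Extend this plane, one vector at a time, to a common complement of both
subspaces. This is possible because $\R^m$ is not a union of two proper
subspaces. The complement is the range of a real $m\times n$ matrix $G$ whose row
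$\sigma(i)$ is $e_i^T$ for each $i$. The last $n$ rows of $G$ form a nonsingular
matrix $C$, and $v=Gy$ with $y_i=v_{\sigma(i)}$. We work with this $G$; replacing
it at the end by $GC^{-1}$ only rescales the determinants.

\emph{Step 2: the critical plant.} Let $\one=(1,\dots,1)^T\in\R^n$ and
\[
U=\diag(u),\quad Y=\diag(y),\quad \Pi=I-\tfrac1n\one\one^T,\quad
H=I+j\kappa(e_1e_2^T-e_2e_1^T).
\]
For $0\le\kappa<1$, $H$ is Hermitian positive definite and $\one^TH\one=n$.

For some $0<\kappa<1$ there is a real cubic matrix $E(s)$, with nonsingular
leading coefficient and stable determinant, such that $2jUE(j)Y=-H$. Indeed,
every nonzero complex number equals $c(j+a)^3$ for some real $c\ne0$ and $a>0$.
So for $\kappa=0$ we can take a diagonal matrix with entries $c_i(s+a_i)^3$. For
small $\kappa>0$, the value at $j$ is corrected by adding a small real matrix of
degree at most one, and this preserves stability. Fix such $\kappa$ and $E$.

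By Hermite interpolation at $\pm j$, there is a real polynomial matrix $R(s)$ of
degree at most three with $UR(j)Y=-\Pi$ and $R'(j)=0$. For $0<\delta\le1$ put
\[
M_0(s)=(s^2+1)E(s)+\delta R(s),\qquad X^*(s)=(0\ \ \ M_0(s)C^{-1}).
\]
Then $X^*G=M_0$, and
\begin{equation}\label{jet}
UM_0(j+z)Y=-\delta\Pi-zH+z^2H_2+O(z^3),
\end{equation}
where $H_2$ and the implied constant are bounded independently of $\delta$.

As $\delta\to0$, $3n$ zeros of $\det M_0$ tend to those of $\det E$. Also, by
(\ref{jet}),
\[
\delta^{-n}\det\bigl(UM_0(j+\delta\zeta)Y\bigr)\longrightarrow\det(-\Pi-\zeta H)
\]
locally uniformly in $\zeta$. The limit has a simple zero at $0$ and $n-1$
negative real zeros. For small $\delta$, the latter give $n-1$ zeros of
$\det M_0$ near $j$ in the open left half plane, together with their conjugates.
Hence $\det M_0$, of degree $5n$, has simple zeros at $\pm j$ and its other
$5n-2$ zeros in the open left half plane.

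\emph{Step 3: motion of the critical zero.} For small $\Delta\in\C^{n\times m}$
consider $X=X^*+\re\Delta+s\im\Delta$. Passing from $M_0$ to $XG$ adds
$\Lambda+z\Lambda_1$ to (\ref{jet}), where
\[
\Lambda=U\Delta GY,\qquad\Lambda_1=U(\im\Delta)GY .
\]
The simple zero $j+z$, and the null vector $x$ of the perturbed matrix
(\ref{jet}) normalized by $\one^Tx=n$, are real-analytic in $\Delta$. Expand them
into homogeneous terms, $z=z_1+z_2+\cdots$ and $x=\one+x_1+\cdots$. The first
order equation is $\delta\Pi x_1=(\Lambda-z_1H)\one$. Since $\one^T\Pi=0$ and
$\Pi x_1=x_1$, it gives
\begin{equation}\label{first}
nz_1=u^T\Delta v,\qquad x_1=\delta^{-1}(\Lambda-z_1H)\one .
\end{equation}
Multiplying the second order equation by $\one^T$ gives
\begin{equation}\label{second}
nz_2=\delta^{-1}\one^T(\Lambda-z_1H)^2\one+\one^T(z_1^2H_2+z_1\Lambda_1)\one .
\end{equation}

Suppose first that $\Delta$ is parallel to $F$. Its nonzero entries are then at
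pairs $(i,\sigma(i))$, and $\re(u_i\Delta_{i\sigma(i)}v_{\sigma(i)})=0$. So
$\Lambda=j\diag(t)$ with $t\in\R^n$ and $\|t\|=\|\Delta\|$ in the Frobenius norm.
Also $z_1=j\mu$, where $\mu=\one^Tt/n$. Since $\diag(t)-\mu H$ is Hermitian,
\[
\one^T(\Lambda-z_1H)^2\one=-\|t-\mu H\one\|^2=-\|t-\mu\one\|^2-2\kappa^2\mu^2 .
\]
This form is negative definite in $t$ and does not depend on $\delta$. The last
term of (\ref{second}) is $O(\|t\|^2)$ uniformly in $\delta$. Fix $\delta$ so
small that Step 2 applies and $\re z_2$ is negative definite on the directions
parallel to $F$.

Now let $\Delta=\epsilon(\xi-\xi^*)$ with $\xi\in\Q$ and $\epsilon>0$. Write
$\Delta=\Delta'+\Delta''$, where $\Delta'$ collects the real coordinates that are
free on $F$. Each remaining coordinate of $\xi^*$ is at an end of its range, and
by (\ref{expose}) moving it inward strictly decreases $\re(u^T\xi v)$. So
(\ref{first}) gives $\re z_1\le-c\|\Delta''\|$ for some $c>0$. Altogether, with
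suitable constants $c,c'>0$,
\[
\re z\le-c\|\Delta''\|-c\|\Delta'\|^2+c'\|\Delta''\|\,\|\Delta\|+c'\|\Delta\|^3 .
\]
The right side is negative for all sufficiently small $\Delta\ne0$.

Define $\X$ by $X_\xi=X^*+\epsilon\re(\xi-\xi^*)+\epsilon s\im(\xi-\xi^*)$, with
$\epsilon$ small. The leading coefficient of $X_\xi G$ is that of $M_0$, so the
degree is $5n$ and the noncritical zeros stay in the open left half plane. The
two critical zeros lie there exactly when $\xi\ne\xi^*$. This proves 1) and 2).
Every universal testing set must therefore contain $\xi^*$, and the converse is
Theorem 1.\eop

\head{Remark 2} Consider any rule that selects members by the relative positions
of their coefficients in the intervals, whether or not they lie on Kharitonov
squares. On the families of Theorem 2 it selects a fixed subset of $\Q$. If the
rule is always valid, this subset contains $T$ and so has dimension at least $n$.
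In this sense, for $n\ge2$, the dimension $n$ is minimal, as asserted without a
lower bound in \cite{wwy,wwyl}. In the model (\ref{model}) this holds even for
static gains, that is, $A$ constant and $C=I$. For a particular plant, or for
plants of degree below five, a smaller set may suffice.

\head{Remark 3} Let $n\ge2$, and allow uncertainty only in a prescribed set
$\Gamma$ of entries. The smallest universal testing set is then the projection of
$T$ to these entries. Sufficiency is Theorem 1, and necessity follows by freezing
the other entries at $\xi^*$ in Theorem 2. By Lemma 1, its dimension is the
largest number of positions of $\Gamma$ in distinct rows and columns.

\medskip
It remains to count. Let $N(n,m)$ be the number of admissible faces that are
maximal under inclusion; these are the problems to be checked in Theorem 1. For
$m=2n$, let $\nu(n,d)$ be the least number of faces of $\Q$, each of dimension at
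most $d$, whose union is a universal testing set. We write $[x^ny^m]f$ for the
coefficient of $x^ny^m$ in a power series $f$.

\head{Theorem 3} 1) For $1\le n\le m$,
\[
N(n,m)=4^{n+m-1}\,n!\,m!\ [x^ny^m]\ \log\frac1{1-xy(e^x+e^y-1)} .
\]
Moreover $(2n)!\,n^{n-1}4^{3n-1}\le N(n,2n)\le(12n)^{3n}$, so
$N(n,2n)=n^{3n}e^{O(n)}$.

2) For $n\ge2$ and $n\le d\le4n^2$,
\[
\left(\frac{n^2}{2d}\right)^{3n}\le\nu(n,d)\le\left(\frac{32n^2}{d}\right)^{3n}.
\]

\pf 1) Place the rows and columns on the oriented circle $\R/\Z$ at their phases.
The two members of a pair occupy one point, and nothing else lies there. The
pairs cut the circle into gaps. Call the arrangement \emph{reduced} if it has a
pair and no gap contains both a row and a column.

If an arrangement is not reduced then, after a small perturbation, some unpaired
row and unpaired column are neighbors. Sliding one onto the other replaces one
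corner by a side containing it and changes nothing else. Thus every maximal face
comes from a reduced arrangement.

Given a pair $(i_0,k_0)$, subtract a constant from all phases so that
$\alpha_{i_0}=0$. Row $i_0$ and column $k_0$ of the face then determine the
residues of $\lfloor\alpha_i\rfloor$ and $\lfloor\beta_k\rfloor$ modulo 4. Given
these residues, knowing $K(\alpha_i-\beta_k)$ is equivalent to knowing the sign
of $\{\alpha_i\}-\{\beta_k\}$, where braces denote fractional parts. Hence the
rows and columns of the face that belong to pairs determine the residues, the
order of the pairs, and the gap of every unpaired row or column. For a reduced
arrangement these data in turn determine the face.

Suppose that a face $F$ from a reduced arrangement is properly contained in an
admissible face $F'$. Then $F'$ has all pairs of $F$ and a further pair $(i,k)$.
The two faces agree in the rows and columns of the pairs of $F$, so $i$ and $k$
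have the same positions relative to these pairs in both arrangements. Thus $i$
and $k$ lie in one gap of $F$, a contradiction.

Take $i_0$ to be the least paired row. The maximal faces then correspond
bijectively to a choice of $n+m-1$ residues together with a directed cycle of
blocks that partition the rows and columns. A block is a pair followed by a
possibly empty set of rows or of columns. Its exponential generating function is
$f=xy(e^x+e^y-1)$, and that of cycles of blocks is $\sum_{r\ge1}f^r/r$. This
proves the formula.

For $m=2n$, the number of cycles with $n$ pairs is
\begin{equation}\label{top}
\frac{(2n)!}{n!}\,(n-1)!\,n^n=(2n)!\,n^{n-1},
\end{equation}
which gives the lower bound. For the upper bound, a face is determined by the
residue and the rank of the fractional part of each of the $3n$ phases.

2) By Theorem 2, $\nu(n,d)$ is the least number of such faces that cover $T$.

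Put $q=\lfloor d/n\rfloor$ and $r=\lceil2n/q\rceil\le8n^2/d$. Given an admissible
$(\alpha,\beta)$ with distinct $\{\beta_k\}$, divide $[0,1)$ into $r$ consecutive
intervals, each containing at most $q$ of the $\{\beta_k\}$. Record the residue
of each phase and the index of the interval containing its fractional part. If
$i$ and $k$ have different indices, the record determines the corner
$K(\alpha_i-\beta_k)$. Otherwise $K(\alpha_i-\beta_k)$ lies in the side
$K(\lfloor\alpha_i\rfloor-\lfloor\beta_k\rfloor)$. So the record determines a
face of dimension at most $nq\le d$ containing $F(\alpha,\beta)$. There are at
most $(4r)^{3n}$ records, which proves the upper bound.

For the lower bound, consider the admissible faces with $n$ pairs, $\alpha_1=0$
and all phases in $[0,1)$. Their number is (\ref{top}). Each is determined by its
pairs and by the numbers $\pi_k=\#\{i:\alpha_i\le\beta_k\}$. Each lies in one
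face of any cover, namely a face containing its center.

Let $F'$ be a face of dimension at most $d$. Let $d_i$ and $d_k'$ count its
factors that are not corners in row $i$ and in column $k$. For the faces under
consideration that lie in $F'$, the pairs can be chosen in at most $\prod_id_i$
ways. A corner of $F'$ at $(i,k)$ fixes the sign of $\alpha_i-\beta_k$, so
$\pi_k$ takes at most $d_k'+1$ values. By the inequality of the means, $F'$
contains at most
\[
\prod_id_i\prod_k(d'_k+1)\le\Bigl(\frac dn\Bigr)^n\Bigl(1+\frac d{2n}\Bigr)^{2n}
\le\Bigl(\frac94\Bigr)^n\Bigl(\frac dn\Bigr)^{3n}
\]
of them. Divide (\ref{top}) by this number, and use $(2n)!\ge(2n/e)^{2n}$ and
$n\le(3/2)^n$. We get
\[
\nu(n,d)\ge\Bigl(\frac{32}{27e^2}\Bigr)^n\Bigl(\frac{n^2}d\Bigr)^{3n},
\]
and $32/(27e^2)>1/8$.\eop

\head{Remark 4} For the model (\ref{model}), the numbers of problems compare as
follows.
\[
\begin{array}{c|ccc}
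n&\mbox{\cite{kama}, $2n$ parameters}&\mbox{\cite{wwy}, $n$ parameters}
&\mbox{Theorem 1, at most $n$ parameters}\\ \hline
1&16&32&32\\
2&262144&786432&49152\\
3&2.5\cdot10^{12}&8.2\cdot10^{12}&4.4\cdot10^{8}\\
4&1.1\cdot10^{22}&3.1\cdot10^{22}&1.2\cdot10^{13}
\end{array}
\]
By part 2), allowing $2n$ parameters can save only a further factor $e^{O(n)}$,
and a universal list of $e^{O(n)}$ faces needs dimension of order $n^2$.

\section{Applications}

The testing sets of \cite{kama,wwy} were also applied there to $H_\infty$ bounds,
strict positive realness and the Popov criterion. The frequency domain
inequalities in these problems can be checked on $T$ as well. Let
$W_0,W_1,V_0,V_1$ be fixed real rational matrices of compatible sizes, without
poles on the imaginary axis, and put
\[
\Phi_X=W_0+W_1(XG)^{-1}(V_0+XV_1).
\]

\head{Theorem 4} Suppose that $p_\xi$ is stable for all $\xi\in T$. Then, for
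every real $\omega$:

1) the maximum over $X\in\X$ of the largest singular value of $\Phi_X(j\omega)$
is attained at some $X_\xi$ with $\xi\in T$;

2) if $\Phi_X$ is square, the same holds for the minimum of the smallest
eigenvalue of $\Phi_X(j\omega)+\Phi_X(j\omega)^*$.

\noindent In particular,
$\sup_{X\in\X}\|\Phi_X\|_\infty=\sup_{\xi\in T}\|\Phi_{X_\xi}\|_\infty$, where
$\|\cdot\|_\infty$ is the supremum norm on the imaginary axis.

\pf By conjugation we may take $\omega\ge0$. Evaluate all matrices at $j\omega$.
By Theorem 1, every $XG$ is nonsingular. For a fixed unit vector $r$ we have
$\Phi_Xr=W_0r+W_1y$, where $X(Gy-V_1r)=V_0r$. Both $\|\Phi_Xr\|$ and
$-\re(r^*\Phi_Xr)$ are convex functions of $y$. By (\ref{value}) and Lemma 3,
their maxima over $\X$ are attained on $T$. Now maximize over $r$.\eop

With $X=(B\ \ D)$, the choices $G=\binom0I$ and $V_1=\binom I0$ give the plant
$D^{-1}B$. The choices $G=\binom AC$, $W_1=C$ and $V_1=\binom0I$ give the
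sensitivity $C(BA+DC)^{-1}D$. Fixed weights and Popov multipliers can be absorbed
into $W_0,W_1,V_0,V_1$. Right fractions $BD^{-1}$ are handled by transposition.

\section{Example}

The two-link manipulator of \cite{kama}, as modeled in \cite{wwy}, has
characteristic polynomial $\det(BA+D)$ with
\[
A=\begin{pmatrix}1&0\\2&1\end{pmatrix},\qquad
B=s^3\begin{pmatrix}1&b_{12}\\ b_{21}&1\end{pmatrix},\qquad
b_{12}\in[1,2],\quad b_{21}\in[-1,0].
\]
The four entries of $D$ are interval quadratics. The test in \cite{wwy} lists
$7\cdot4^6=28672$ problems with two parameters. Some of these coincide, because
the entries of $B$ have degenerate Kharitonov squares.

On an admissible face, the entries of $D$ are given by $K(\theta_{ik})$, where
the phase differences satisfy
\begin{equation}\label{cycle}
\theta_{11}+\theta_{22}=\theta_{12}+\theta_{21}.
\end{equation}
Once the positions of the sides are fixed, three entries can be chosen in $4^3$
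ways, and (\ref{cycle}) restricts the remaining corner. In a row where $D$ has a
side, the uncertain entry of $B$ is at one of its two ends. In any other row we
let that entry run through its interval. There are three cases.
\[
\begin{array}{c|cccc}
\mbox{sides in }D&\mbox{positions}&\mbox{choices of last corner}
&\mbox{choices for }B&\mbox{problems}\\ \hline
2&2&1&4&512\\
1&4&2&2&1024\\
0&1&3&1&192
\end{array}
\]
By Theorem 1, robust stability is equivalent to these $1728$ problems with two
parameters. Without (\ref{cycle}) the last corner has four choices in each case,
which gives the $4352$ distinct two-parameter problems of Proposition 1.

\section{Conclusions}

Hurwitz stability of a real interval polynomial matrix under a fixed controller
is decided by the faces selected by row and column phases, whether or not the
degree drops. For $n\ge2$ these faces form the smallest universal testing set,
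and each of their points is needed already for static controllers. For the model
$BA+DC$ there are $n^{3n}e^{O(n)}$ of them. For a stable family, the same faces
determine the worst-case gain at every frequency.

\end{document}
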